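# Optimal Communication Complexity of Non-Convex Federated Optimization with Priced Client Selection and Several Delegates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A federated server may contact a chosen group of clients, a random group, or a few dependable delegates, and these three operations have different prices. Jiang, Rodomanov and Stich built a complexity model around the three prices and gave the best known method in it for non-convex problems with similar clients. We improve their communication bound under the same assumptions. The price of chosen clients is no longer multiplied by the number of clients. The dependence on the average dissimilarity turns from linear to logarithmic beyond an explicit threshold. Additional delegates reduce the number of expensive rounds by up to the square root of their number. Our method has stateless clients and certifies its output. We then prove a lower bound for all randomized first-order algorithms with dimension-free local complexity. It matches the upper bound up to a universal constant whenever the smoothness constant of the main delegate exceeds its dissimilarity by a logarithmic factor.

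## 1 Introduction

**Motivation.** Counting rounds treats all ways of selecting clients as equally expensive. The model of Jiang, Rodomanov and Stich [1] separates them. With $n$ clients and at most $m$ per round, a chosen set costs $C_A$, a random set costs $C_R$, and the delegates cost $1$. Their main result [1, Theorem 6.1] is that I-CGM-RG-SAGA finds an $\epsilon$-stationary point with communication complexity

$$
O\Big(C_An_m+C_R\big(\Delta_1+\sqrt{n_m}\,\delta_m\big)\frac{F^0}{\epsilon^2}\Big),\qquad n_m:=\frac nm,\quad \delta_m^2:=\frac{n-m}{n-1}\frac{\delta^2}{m}. \tag{1}
$$

Here $F^0$ bounds the initial gap, $\Delta_1$ is the dissimilarity of the delegate, and $\delta$ is the average dissimilarity. That paper proves no lower bound. It leaves open whether several delegates help, and how to proceed when $C_A$ is very large.

We settle these questions with one formula. Let there be $k$ delegates, and put

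$$
\nu:=\Big(\ln\frac{n}{n-m}\Big)^{-1},\qquad \Delta_k:=\min\Big\{\Delta_1,\sqrt{\tfrac nk}\,\delta\Big\},\qquad s:=\frac{\delta}{\sqrt n\,\Delta_k},
$$

with $\nu=0$ if $m=n$. Always $n_m-1\le\nu\le n_m$. Define

$$
\Phi(z):=C_R+\min\Big\{C_R\nu\ln(1+z),\;\;C_R\nu\ln(1+n),\;\;C_A+C_R\nu\ln\Big(1+\frac{C_A}{C_R}\Big)\Big\},
$$

$$
\boxed{N^\star:=\Phi(n)+\big(\Delta_1+\Delta_k\,\Phi(s)\big)\frac{F^0}{\epsilon^2}.} \tag{2}
$$

**Contributions.**

- We give a method with communication complexity $O(N^\star)$. This is never worse than (1) and can be smaller by a polynomial factor in $n$. The output satisfies $\|\nabla f(\hat x)\|\le\epsilon$ with probability one. (Sections 3–5)
- We prove an $\Omega(N^\star)$ lower bound when the delegate's smoothness constant satisfies $L_1\ge\Delta_1\ln(e+\Delta_1/\delta)$. It allows arbitrary messages, query points and adaptive client selection, and it loses no logarithm. (Section 6)
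- We thereby determine the value of extra delegates: they replace $C_R\Delta_1$ by $\Delta_1+C_R\Delta_k$, and no more. The proof uses a hard instance that steers each client into a region where only that client is blocked. (Section 6)

Table 1 summarizes the guarantees. Appendix A discusses earlier work and the origin of the techniques.

**Table 1.** Complexities up to constants under Assumptions 2.1–2.3. The first three rows are taken from [1].

| Method | Communication complexity | Local complexity |
|---|---|---|
| FedRed [2] | $C_An_m\Delta_1\frac{F^0}{\epsilon^2}$ | $(L_1+n_m\Delta_1)\frac{F^0}{\epsilon^2}$ |
| I-CGM-RG-SVRG [1] | $C_An_m+(C_R\Delta_1+\sqrt{C_AC_Rn_m}\delta_m)\frac{F^0}{\epsilon^2}$ | $n_m+\big(L_1+\Delta_1+\sqrt{\frac{C_A}{C_R}n_m}\delta_m\big)\frac{F^0}{\epsilon^2}$ |
| I-CGM-RG-SAGA [1] | $C_An_m+C_R(\Delta_1+\sqrt{n_m}\delta_m)\frac{F^0}{\epsilon^2}$ | $n_m+(L_1+\Delta_1+\sqrt{n_m}\delta_m)\frac{F^0}{\epsilon^2}$ |
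| **Theorem 5.1** | $N^\star$ | $\frac{\Phi(n)}{C_R}+\big(L_1+\Delta_1+\frac{\Delta_k\Phi(s)}{C_R}\big)\frac{F^0}{\epsilon^2}$ |
| **Theorem 6.1** (lower bound, $L_1$ as above) | $N^\star$ | any finite value |

## 2 Problem Formulation

The problem is

$$
\min_{x\in\mathbb R^d}\ f(x):=\frac1n\sum_{i=1}^nf_i(x),
$$

where client $i$ holds the differentiable function $f_i$, and $n\ge3$.

**Notation.** We write $[n]=\{1,\dots,n\}$, $f_S=\frac1{|S|}\sum_{i\in S}f_i$ and $h_i=f-f_i$. Norms are Euclidean or operator norms. The symbols $O$, $\Omega$, $\lesssim$ and $\gtrsim$ hide universal constants only. A function is $L$-smooth if its gradient is $L$-Lipschitz.

### 2.1 Federated Optimization Algorithms and their Complexity

We use the model of [1]. In round $r$ the server picks a selection strategy, learns the resulting set $S_r$, and sends a message to each member. Each member makes finitely many adaptive queries $x\mapsto(f_i(x),\nabla f_i(x))$ and replies. Clients do not talk to each other. Messages, memory and randomization are unrestricted.

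**Client-selection strategies.** The prices satisfy $1\le C_R\le C_A$.

- A-CSS, at price $C_A$, selects any $m$ clients.
- R-CSS, at price $C_R$, draws a uniform $m$-subset independently of the past.
- D-CSS, at price $1$, selects the delegates $[k]$, where $1\le k\le\min\{m,n/2\}$.

The model of [1] permits several delegates, while its theorems use $k=1$.

**Complexities.** Consider an algorithm whose output satisfies $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$ on every problem in a class $\mathcal F$. Its communication complexity $N_{\mathcal F}(\epsilon)$ is the supremum over $\mathcal F$ of the expected total price. Its local complexity $K_{\mathcal F}(\epsilon)$ is the supremum of $\mathbb E\sum_rK_r$, where $K_r$ is the largest number of queries made by one client in round $r$.

### 2.2 Problem Class

Fix positive numbers $\Delta_1,\delta,L_1,F^0$. The class $\mathcal F$ consists of all problems, in all dimensions, with $f(x^0)-\inf f\le F^0$ that satisfy the three assumptions of [1].

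**Assumption 2.1.** The function $h_1$ is $\Delta_1$-smooth.

**Assumption 2.2.** For all $x,y$, $\ \frac1n\sum_i\|\nabla h_i(x)-\nabla h_i(y)\|^2\le\delta^2\|x-y\|^2$.

**Assumption 2.3.** The function $f_1$ is $L_1$-smooth.

Assumption 2.2 already makes $h_1$ a $\sqrt n\delta$-smooth function. We therefore take $\Delta_1\le\sqrt n\delta$ without changing the class. Nothing extra is assumed about delegates $2,\dots,k$.

## 3 Nested Normalized Gradient Method

Let $\phi=f_1$ if $\Delta_k=\Delta_1$, and $\phi=f_{[k]}$ otherwise. Jensen's inequality and Assumption 2.2 show that $f-f_{[k]}$ is $\sqrt{n/k}\,\delta$-smooth. Hence the three terms of

$$
f=f_1+(\phi-f_1)+(f-\phi)
$$

have smoothness constants $L_1$, $2\Delta_1$ and $\Delta_k$. We refresh their gradients at three different rates. Set

$$
L=L_1+\Delta_1,\quad \gamma=\frac{\epsilon}{64L},\quad P=\Big\lfloor\frac L{\Delta_1}\Big\rfloor,\quad Q=\Big\lfloor\frac{\Delta_1}{\Delta_k}\Big\rfloor,\quad J=\Big\lceil\frac{256LF^0}{\epsilon^2}\Big\rceil .
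$$

The *checkpoints* are $\bar x^t:=x^{PQt}$, and $g^t$ is an estimate of $\nabla f(\bar x^t)$. With $t=\lfloor j/(PQ)\rfloor$, step $j$ is

$$
\boxed{\begin{aligned}v^j&=\nabla f_1(x^j)+\nabla(\phi-f_1)\big(x^{P\lfloor j/P\rfloor}\big)+g^t-\nabla\phi(\bar x^t),\\ x^{j+1}&=x^j-\gamma\,v^j/\|v^j\|,\end{aligned}} \tag{NNGM}
$$

where $x^{j+1}=x^j$ if $v^j=0$.

**Implementation.** Each group of $P$ steps takes two D-CSS rounds. In the first, the delegates return their gradients at the current point. In the second, client 1 receives the correction vector and performs the steps.

**Theorem 3.1.** If $\mathbb E\|g^t-\nabla f(\bar x^t)\|\le\epsilon/16$ for all $t$, then $\frac1J\sum_{j=0}^{J-1}\mathbb E\|\nabla f(x^j)\|\le\epsilon/2$.

The proofs for Sections 3–5 are in Appendix C.

## 4 Client Collection and the Dyadic Gradient Estimator

### 4.1 Collecting Clients

The procedure $\mathrm{Collect}(z)$, for $z>0$, reaches all but at most $n/(1+z)$ clients.

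1. If one of the first two entries attains the minimum in $\Phi(z)$, repeat R-CSS until at most $n/(1+z)$ clients are unseen.
2. Otherwise, use R-CSS $\lceil\nu\ln(1+C_A/C_R)\rceil$ times and reach all remaining clients by A-CSS.

It returns the set $S$ of clients seen. Each client answers once, when first seen. In particular, $\mathrm{Collect}(n)$ is a full synchronization.

**Lemma 4.1.** The expected price of $\mathrm{Collect}(z)$ is at most $4\Phi(z)$. For any fixed vectors $u_1,\dots,u_n$ with sum zero, their average $u_S$ over $S$ satisfies

$$
\mathbb E\,u_S=0,\qquad \mathbb E\|u_S\|^2\le\frac2{nz}\cdot\frac1n\sum_i\|u_i\|^2 .
$$

### 4.2 Dyadic Gradient Estimator

For $t\ge1$, let $2^{\ell(t)}$ be the largest power of two dividing $t$, and let $t^-=t-2^{\ell(t)}$. Put $s_\ell=2^\ell s$ and $z_\ell=\max\{s_\ell^{3/2},s_\ell^3\}$. Once $\bar x^t$ is known, draw $S=\mathrm{Collect}(z_{\ell(t)})$ afresh and set

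$$
\boxed{g^0=\nabla f(x^0),\qquad g^t=g^{t^-}+\nabla f_S(\bar x^t)-\nabla f_S(\bar x^{t^-}).} \tag{DG}
$$

**Implementation.** The vector $g^0$ is obtained by $\mathrm{Collect}(n)$. Clients keep no state. The server keeps logarithmically many pairs $(\bar x^t,g^t)$ and the list of clients seen in the current collection.

**Lemma 4.2.** If consecutive checkpoints are within distance $\rho$, then $\mathbb E\|g^t-\nabla f(\bar x^t)\|^2\le12\Delta_k^2\rho^2$ for every $t$. The expected price of computing $g^1,\dots,g^T$ is at most $84\,T\,\Phi(s)$.

## 5 Communication and Local Complexity of NNGM-DG

A *trial* draws $j$ uniformly from $\{0,\dots,J-1\}$, runs $j$ steps of (NNGM) with (DG) from $x^0$, and computes $\nabla f(x^j)$ by $\mathrm{Collect}(n)$. The method NNGM-DG runs independent trials until $\|\nabla f(x^j)\|\le\epsilon$, and outputs that point.

**Theorem 5.1.** On every problem in $\mathcal F$, NNGM-DG stops almost surely and returns $\hat x$ with $\|\nabla f(\hat x)\|\le\epsilon$. Moreover,

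$$
N_{\mathcal F}(\epsilon)\lesssim N^\star,\qquad K_{\mathcal F}(\epsilon)\lesssim\frac{\Phi(n)}{C_R}+\Big(L_1+\Delta_1+\frac{\Delta_k\Phi(s)}{C_R}\Big)\frac{F^0}{\epsilon^2}.
$$

**Corollary 5.2.** We have $\Phi(n)\le3C_An_m$ and $\Delta_k\Phi(s)\le C_R(\frac32\Delta_k+\sqrt{n_m}\delta_m)$. Thus $N^\star$ is at most a constant times (1).

**Comparison: communication.** The following examples show the three sources of improvement. Here $\tau=\Delta_1F^0/\epsilon^2$, and all entries are orders of magnitude.

| Parameters | Best earlier row of Table 1 | $N^\star$ |
|---|---|---|
| $m=k=C_R=1$, $C_A=n$, $\delta=\Delta_1$, $\tau=\sqrt n$ | $n^2$ | $n\ln n$ |
| $m=k=C_R=1$, $C_A=n$, $\delta=n^{3/2}\Delta_1$, $\tau\ge1$ | $n^2\tau$ | $n\tau\ln n$ |
| $m=k=n/2$, $C_A=C_R=\sqrt n$, $\Delta_1=\sqrt n\delta$, $\tau\ge\sqrt n$ | $\sqrt n\,\tau$ | $\tau$ |

If A-CSS is unavailable, take $C_A=\infty$. The method then never uses it, and $N^\star$ remains finite.

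**Comparison: local computation.** By Corollary 5.2, the $\epsilon$-dependent local term is no larger than in [1]. The start-up term can exceed $n_m$ by a factor $O(\min\{\ln n,C_A/C_R\})$. Performing the two full synchronizations of each trial by A-CSS alone restores the start-up terms $C_An_m$ and $n_m$. That variant is at least as good as [1, Theorem 6.1] in both measures, up to constants.

## 6 Matching Lower Bound

**Theorem 6.1.** Let $L_1F^0\ge5\epsilon^2$, and put

$$
\theta:=\min\Big\{1,\frac{L_1}{\Delta_1\ln(e+\Delta_1/\delta)}\Big\}.
$$

Every algorithm that reaches accuracy $\epsilon$ on $\mathcal F$ with $K_{\mathcal F}(\epsilon)<\infty$ satisfies $N_{\mathcal F}(\epsilon)\gtrsim\theta N^\star$. In particular, if $L_1\ge\Delta_1\ln(e+\Delta_1/\delta)$, the optimal communication complexity is $\Theta(N^\star)$.

Some restriction on local work is needed. In a fixed dimension, clients could tabulate their gradients on a fine grid and send the tables in one synchronization. The accuracy condition is mild, since $x^0$ itself is a solution when $2(L_1+\Delta_1)F^0\le\epsilon^2$.

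The proof, in Appendix D, uses three families of instances.

1. Quadratics whose linear terms mask one another force a full synchronization. This gives $\Phi(n)$.
2. In a chain with *shared directions*, each descent direction stays hidden until all but a $1/(1+z)$ fraction of the non-delegates have been reached. Each phase then costs $\Omega(\Phi(z))$, however the strategies are mixed.
3. In a chain with *private dead ends*, each client sees a direction carrying a small mark of its identity. A term common to all clients amplifies the mark, and the marked region is blocked for that client only. Few clients differ substantially at any point, so $\delta$ is small, yet no client passes two stages in a round. This gives the terms $\Delta_1$ and $C_R\Delta_k$.

## 7 Conclusion

Formula (2) describes how prices, cohort size, delegates and similarity determine the communication complexity in the model of [1]. A stateless method attains it.

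**Limitations and future extensions.**

1. When $\theta<1$, our bounds differ by a factor $O(1/\theta)$. This is $O(\ln n)$ if $L_1\ge\Delta_1$.
2. We do not prove that the local complexity is optimal.
3. The method uses exact gradients, client identities and the class parameters.
4. We have not optimized constants or run experiments.

# Appendix

## A Related Work

### A.1 Federated and Variance-Reduced Methods

The model, the problem class, and the pairing of a delegate with a recursive estimator are due to [1]. Correcting a local function by a stale gradient difference goes back to DANE [3] and is used in [2]. Recursive estimation comes from SARAH [4], and its combination with normalized steps from SPIDER [5]. Nested and binary-tree estimators appear in [6–8], and (DG) is of this type. Rates in terms of Hessian variance under various samplings are studied in [9].

Our upper bound combines these devices with coupon collecting. What we add is the allocation of effort across prices and scales, and the intermediate level formed by the delegates.

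A remark in [1] suggests a start-up price of order $C_Rn^2\log n$ for $m=1$, using the index-free procedure of [10]. Our smaller price uses client identities, which the model provides.

### A.2 Lower Bounds

Random rotations, gated chains and bounded radial maps are standard tools [11, 12]. Communication lower bounds under per-client similarity, for restricted algorithm classes, are given in [13, 14].

The closest construction is that of Peng, Tang and Jia [15]. They spread each direction of a chain over all components and obtain the tight finite-sum query bound for randomized algorithms. Our chain with shared directions adapts their idea. We use stronger masking and a subspace argument, which let us charge for nearly complete coverage while leaving local queries free.

Wang [16] studies capped participation with both an anchor and an average similarity constant. The threshold $\Delta_1\approx\delta/\sqrt n$ also appears there. Those chain bounds concern strongly convex quadratics, zero-respecting algorithms and a single price per round.

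We know of no earlier lower bound with distinct prices or several delegates, nor of an earlier use of the chain with private dead ends.

## B Technical Preliminaries

We use $\ln(1+x)\le x/\sqrt{1+x}\le\sqrt x$ for $x\ge0$, and $x\ln2\le\ln(1+x)$ for $x\in[0,1]$. If $m<n$, a given client is missed by $t$ R-CSS rounds with probability $e^{-t/\nu}$. Also $1\le C_R\le\Phi(z)\le\Phi(n)$ for all $z>0$.

**Lemma B.1** (see [1, Appendix B]). If $\sum_iu_i=0$ and $S$ is a uniform $b$-subset of $[n]$, then $\mathbb Eu_S=0$ and $\mathbb E\|u_S\|^2=\frac{n-b}{b(n-1)}\cdot\frac1n\sum_i\|u_i\|^2$.

**Lemma B.2** ([17, Lemma 2.2]). If $u$ is uniform on the unit sphere of a $D'$-dimensional subspace and $\|x\|\le\rho$, then $\mathbb P(|\langle u,x\rangle|\ge t)\le2e^{-D't^2/(2\rho^2)}$.

## C Proofs for NNGM-DG

### C.1 Proof of Theorem 3.1

Let $w=x^{P\lfloor j/P\rfloor}$. The error $v^j-\nabla f(x^j)$ equals

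$$
\big[\nabla(\phi-f_1)(w)-\nabla(\phi-f_1)(x^j)\big]+\big[\nabla(f-\phi)(\bar x^t)-\nabla(f-\phi)(x^j)\big]+\big[g^t-\nabla f(\bar x^t)\big].
$$

Its expected norm is at most $2\Delta_1P\gamma+\Delta_kPQ\gamma+\epsilon/16\le7\epsilon/64$. Since $f$ is $L$-smooth,

$$
f(x^{j+1})\le f(x^j)-\gamma\|\nabla f(x^j)\|+2\gamma\|v^j-\nabla f(x^j)\|+\frac{L\gamma^2}2 .
$$

This also holds when $v^j=0$. Summing gives

$$
\frac1J\sum_{j<J}\mathbb E\|\nabla f(x^j)\|\le\frac{F^0}{\gamma J}+\frac{14\epsilon}{64}+\frac\epsilon{128}\le\frac\epsilon2.\qquad\blacksquare
$$

### C.2 Proof of Lemma 4.1

By symmetry, $S$ is uniform given its size $b$. Since $b\ge nz/(1+z)$, we have $\frac{n-b}{b(n-1)}\le\frac2{nz}$. Lemma B.1 gives the moment claims.

If $m=n$, the procedure takes one R-CSS round. Let $m<n$, and in the first branch let $\tau$ be the number of rounds.

*First branch, $z\ge1$.* Put $z'=\min\{z,n\}$. If $\tau>t$, at least $n/(1+z')$ clients are unseen after $t$ rounds. Markov's inequality gives $\mathbb P(\tau>t)\le(1+z')e^{-t/\nu}$. Summing over $t$,

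$$
\mathbb E\tau\le\lceil\nu\ln(1+z')\rceil+n_m\le2+3\nu\ln(1+z').
$$

*First branch, $z<1$.* Before each round, fewer than $nz/(1+z)<n/2$ clients have been seen. The round therefore adds at least $m/2$ new clients in conditional expectation. At the end, at most $nz+m$ have been seen. Hence

$$
\mathbb E\tau\le2+2n_mz\le4+3\nu\ln(1+z).
$$

*Second branch.* Put $a=C_A/C_R$. In expectation, at most $n/(1+a)$ clients remain after the random rounds. The expected price is at most

$$
C_R\big(1+\nu\ln(1+a)\big)+C_A\Big(1+\frac{n_m}{1+a}\Big)\le2C_R+C_A+3C_R\nu\ln(1+a).
$$

In every case the expected price is at most $4\Phi(z)$. $\blacksquare$

### C.3 Proof of Lemma 4.2

Geometric summation gives

$$
\sum_{s_\ell\le1}s_\ell^{1/2}\le\frac72,\qquad\sum_{s_\ell>1}s_\ell^{-1/2}\le\frac72,\qquad\sum_{s_\ell>1}s_\ell^{-1}\le2 .
$$

Let $E_t=g^t-\nabla f(\bar x^t)$. Then $E_t=E_{t^-}-u_S$, where $u_i=\nabla h_i(\bar x^t)-\nabla h_i(\bar x^{t^-})$. These vectors and $E_{t^-}$ are fixed before $S$ is drawn. With $\ell=\ell(t)$, Lemma 4.1 yields

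$$
\mathbb E\|E_t\|^2\le\mathbb E\|E_{t^-}\|^2+\frac{2\delta^24^\ell\rho^2}{nz_\ell}=\mathbb E\|E_{t^-}\|^2+2\Delta_k^2\rho^2\frac{s_\ell^2}{z_\ell}.
$$

The levels along $t,t^-,(t^-)^-,\dots$ strictly increase until the index reaches $0$, and $E_0=0$. Since $\sum_\ell s_\ell^2/z_\ell\le6$, the error bound follows.

At most $2^{-\ell}T$ indices in $[T]$ have level $\ell$. It therefore suffices to show $\sum_\ell2^{-\ell}\Phi(z_\ell)\le21\Phi(s)$. Because $\Phi(z)=\min\{C_R+C_R\nu\ln(1+z),\Phi(n)\}$, this follows from

$$
\sum_\ell2^{-\ell}\ln(1+z_\ell)\le21\ln(1+s).
$$

For $s\ge1$, use $\ln(1+z_\ell)\le3(\ell+1)\ln(1+s)$. For $s<1$, write $2^{-\ell}=s/s_\ell$. Bound $\ln(1+z_\ell)$ by $s_\ell^{3/2}$ when $s_\ell\le1$, and by $3\sqrt{s_\ell}$ otherwise. The sum is then at most $14s\le21\ln(1+s)$. $\blacksquare$

### C.4 Proofs of Theorem 5.1 and Corollary 5.2

Consecutive checkpoints are within $\rho=PQ\gamma\le\epsilon/(64\Delta_k)$. By Lemma 4.2, the hypothesis of Theorem 3.1 holds. By Markov's inequality, each trial succeeds with probability at least $1/2$. Trials are independent, so each expected total is at most twice that of one trial.

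Since $P\ge L/(2\Delta_1)$ and $Q\ge\Delta_1/(2\Delta_k)$, a trial uses:

- two calls to $\mathrm{Collect}(n)$;
- at most $(J-1)/(PQ)\le1024\Delta_kF^0/\epsilon^2$ updates of (DG);
- at most $2\lceil(J-1)/P\rceil\le2+1024\Delta_1F^0/\epsilon^2$ D-CSS rounds.

Lemmas 4.1 and 4.2 give the communication bound. Each round of a collection costs at least $C_R$ and has $K_r\le2$. The D-CSS rounds contribute at most $2(J-1)$ to $\sum_rK_r$. This gives the local bound and proves the theorem.

For the corollary, $\Phi(n)\le C_R+C_A+C_A\nu\le3C_An_m$. The second claim is immediate for $m=n$. Otherwise let $\pi=1-m/n=e^{-1/\nu}$. Then

$$
\nu\ln(1+s)\le\tfrac12+\nu\ln(1+s\sqrt\pi)\le\tfrac12+n_ms\sqrt\pi,
$$

and $\Delta_kn_ms\sqrt\pi=\delta\sqrt{n\pi}/m\le\sqrt{n_m}\delta_m$. $\blacksquare$

## D Proofs for the Lower Bound

Fix an algorithm as in Theorem 6.1, with complexities $N$ and $K$. We may assume $N<\infty$, so it stops almost surely, and by translation $x^0=0$. Let $W=[n]\setminus[k]$ and $w=|W|$, so that $w\ge\max\{2,n/2\}$.

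### D.1 The Price of Reaching Most Clients

For $z\ge1$, a *$z$-phase* starts at a stopping time between rounds. It ends with the first round after which at most $w/(1+z)$ members of $W$ have not been contacted during the phase.

**Lemma D.1.** Conditionally on the past, a $z$-phase ends at total price at most $\Phi(z)/128$ with probability at most $1/2$. Consequently, if $p$ consecutive $z$-phases all end with probability at least $0.7$, the expected total price is at least $p\,\Phi(z)/640$.

*Proof.* Let $\beta=\Phi(z)/128$. If $\beta<C_R$, no member of $W$ can be contacted within this budget. Otherwise $\nu>0$ and

$$
\beta\le(\Phi(z)-C_R)/64. \tag{3}
$$

Let $t=\lfloor\beta/C_R\rfloor$ and $\pi=e^{-t/\nu}$. By (3), $\pi\ge(1+\min\{z,n\})^{-1/64}$.

Let $X$ count the members of $W$ missed by the next $t$ R-CSS sets, whether or not the algorithm requests them all. The events that two clients are missed are negatively correlated. Thus $\mathbb EX=w\pi$ and $\operatorname{Var}X\le w\pi(1-\pi)$. Chebyshev's and Bernoulli's inequalities give

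$$
\mathbb P\big(X\le\tfrac34w\pi\big)\le\frac{16(\pi^{-1}-1)}w\le\frac{16n}{64w}\le\frac12 .
$$

Suppose that $X>\frac34w\pi$ and that the phase ends within budget. Since $\pi(1+z)\ge2^{63/64}\ge8/5$, at most $\frac58w\pi$ members remain unseen. So A-CSS rounds reached more than $w\pi/8\ge n\pi/16$ clients. In particular, $C_A\le\beta$.

With $a=C_A/C_R$, inequality (3) now gives $\beta\le C_R\nu\ln(1+a)/32$. Hence $\pi\ge(1+a)^{-1/2}$, and the A-CSS rounds reached at most

$$
\frac{m\beta}{C_A}\le\frac n{32}\cdot\frac{\ln(1+a)}a\le\frac{n\pi}{32}
$$

clients. This contradiction proves the first claim.

For the second claim, each phase ends at a price above $\beta$ with probability at least $0.7-0.5$. $\blacksquare$

### D.2 The Start-Up Term

**Lemma D.2.** $N\ge\Phi(n)/640$.

*Proof.* Let $f_i(x)=\frac{L_1}2\|x\|^2-\alpha_ix_1$. Set $\alpha_i=0$ for delegates, and

$$
\alpha_i=\pm\frac{3\epsilon n}w+\mu\Big(\xi_i-\frac1w\sum_{l\in W}\xi_l\Big),\qquad i\in W,
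$$

with one common sign and independent standard Gaussians $\xi_i$. Every $\nabla h_i$ is constant, and the gap is $9\epsilon^2/(2L_1)\le F^0$. All these problems therefore lie in $\mathcal F$. Since $\partial_1f=L_1x_1\mp3\epsilon$, the accuracy guarantee gives $\mathbb P_+(\hat x_1\le0)\le1/9$ and $\mathbb P_-(\hat x_1>0)\le1/9$.

Fix a proper subset $I\subset W$. Consider the event that the contacted members of $W$ are exactly $I$ and that $\hat x_1>0$. It is determined by $(\alpha_i)_{i\in I}$ and the randomness of the run. Under the two signs, this vector is Gaussian with fixed means and the same nonsingular covariance $\mu^2(\mathrm{Id}-\frac1w\mathbf 1\mathbf 1^\top)$. The total variation distance tends to zero as $\mu\to\infty$.

Summing over $I$, the $\mathbb P_+$-probability of missing some member of $W$ is at most $2/9+o(1)$, which is below $0.3$ for large $\mu$. Apply Lemma D.1 with $z=n$ and $p=1$. $\blacksquare$

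### D.3 Chains

Fix a nondecreasing $C^\infty$ function $\psi$ that equals $0$ exactly on $(-\infty,\frac12]$ and equals $1$ exactly on $[1,\infty)$. Put $B=\max\psi'\ge2$ and $R=1200B$. These are universal constants, and $0\le t\psi'(t)\le B$ for all $t$.

Let $e_0,\dots,e_n$ be the standard basis of $\mathbb R^{n+1}$, and let $\mathcal B$ be the ball of radius $4R$ in that space. For a smooth function $G$, write $[G]=\|\nabla G\|+\|\nabla^2G\|$, evaluated pointwise.

A *chain* of length $T$ consists of scales $\omega_j\in(0,1]$ and smooth *links* $G_{ij}(y,y')$, for $i\in[n]$ and $j\in[T]$. We require $\omega_j\le2\omega_{j-1}$, where $\omega_0=1$. With $\bar G_j=\frac1n\sum_iG_{ij}$, we also require the following on $\mathcal B\times\mathcal B$:

- **(a)** $0\le\bar G_j\le16R$ and $[\bar G_j]+[G_{1j}]\lesssim1$.
- **(b)** $\partial_{y_0}\bar G_j\ge0$, and $\partial_{y_0'}\bar G_j\ge1/4$ whenever $y_0\ge1$.
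- **(c)** $\langle y,\nabla_y\bar G_j\rangle\le48BR$ and $\langle y',\nabla_{y'}\bar G_j\rangle\le48BR$.
- **(d)** If $\omega_j<1$, then $G_{ij}$ does not depend on $i$.

Its *spread* $\Lambda$ is defined by $\Lambda^2=\max_j\sup_{\mathcal B\times\mathcal B}\frac1n\sum_i[G_{ij}-\bar G_j]^2$.

On $\mathbb R^D$, with a sufficiently large universal constant $M$, define

$$
\sigma(\xi)=\Big(1-\psi\Big(\frac{\|\xi\|}{4R}\Big)\Big)\xi,\qquad q(\xi)=\frac M2(\|\xi\|-R)_+^2 .
$$

The map $\sigma$ is the identity for $\|\xi\|\le2R$ and satisfies $\|\sigma\|\le4R$. Its first two derivatives are universally bounded. The function $q$ is $M$-smooth.

Let $U_1,\dots,U_T\in\mathbb R^{D\times(n+1)}$ have orthonormal columns. For $x=(x^1,\dots,x^T)\in(\mathbb R^D)^T$, put $\xi^j=x^j/\omega_j$, $y^j=U_j^\top\sigma(\xi^j)\in\mathcal B$ and $y^0=e_0$. Define

$$
f_i(x)=\sum_{j=1}^T\omega_j\big(q(\xi^j)-G_{ij}(y^{j-1},y^j)\big). \tag{4}
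$$

**Lemma D.3.** Problem (4) satisfies Assumptions 2.1, 2.2 and 2.3 with constants $O(1)$, $O(\Lambda)$ and $O(\max_j\omega_j^{-1})$, respectively. Its initial gap is at most $16R\sum_j\omega_j$. Moreover, $\|\nabla f(x)\|\ge1/8$ whenever $y^T_0<1$.

*Proof.* By the chain rule and $\omega_{j-1}\ge\omega_j/2$, the Hessian in $x$ of $\omega_jG(y^{j-1},y^j)$ has norm $O([G]/\omega_j)$. Each block occurs in at most two links. With (a), this gives the claim for $f_1$.

In $h_i$, the terms $q$ and all links with $\omega_j<1$ cancel. So for any direction $u=(u^1,\dots,u^T)$, with $u^0=0$,

$$
\|\nabla^2h_i(x)u\|^2\lesssim\sum_j[G_{ij}-\bar G_j]^2\big(\|u^{j-1}\|^2+\|u^j\|^2\big).
$$

Take $i=1$, or average over $i$, and integrate along a segment. This gives the other two constants. The gap bound follows from (a), $q\ge0$ and $q(0)=0$.

Suppose now that $\|\nabla f(x)\|<1/8$ and $y_0^T<1$. The gradient in block $j$ is

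$$
\nabla_jf=\kappa_j\xi^j-\sigma'(\xi^j)^\top U_jv^j,\qquad v^j=\nabla_{y'}\bar G_j+\frac{\omega_{j+1}}{\omega_j}\nabla_y\bar G_{j+1}.
$$

Here $\kappa_j=M(1-R/\|\xi^j\|)_+$, and the last term is absent for $j=T$. By (a), we can choose $M$ so that $\|\sigma'(\xi^j)^\top U_jv^j\|\le M-1$. Then $\|\xi^j\|\ge2R$ would imply $\|\nabla_jf\|\ge1$. Hence $\sigma$ is the identity near every $\xi^j$.

Take the first $j$ with $y_0^j<1$. By (b) and (c), $v_0^j\ge1/4$ and $\langle y^j,v^j\rangle\le144BR$. If $\kappa_j>0$, then $\|\xi^j\|>R$ and

$$
\kappa_j\|\xi^j\|^2=\langle\xi^j,\nabla_jf\rangle+\langle y^j,v^j\rangle\le\|\xi^j\|+144BR .
$$

So in all cases $0\le\kappa_j\le(1+144B)/R\le1/8$. Therefore $-\langle U_je_0,\nabla_jf\rangle=v_0^j-\kappa_jy_0^j\ge1/8$, a contradiction. $\blacksquare$

We give the algorithm the *$\lambda$-scaled* functions

$$
x\mapsto\frac{256\epsilon^2}\lambda f_i\Big(\frac{\lambda x}{16\epsilon}\Big).
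$$

Scaling multiplies the three constants by $\lambda$ and the gap by $256\epsilon^2/\lambda$. It turns the gradient threshold $1/8$ into $2\epsilon$.

### D.4 What an Algorithm Can Learn

Fix $\zeta\in(0,1)$, and let $V=(V_1,\dots,V_T)$ be a tuple of subspaces of $\mathbb R^{n+1}$. A point $(y^1,\dots,y^T)\in\mathcal B^T$ is *near* $V$ if $\operatorname{dist}(y^j,V_j)<\zeta$ for all $j$. The tuple is *closed for client $i$* if, at every such point, projecting each $y^j$ onto $V_j$ leaves all values $G_{ij}(y^{j-1},y^j)$ unchanged.

A *schedule* assigns tuples from a finite family $\mathcal V$ as follows.

- Before round $r$, the server has a tuple $V^r$ determined by $S_0,\dots,S_{r-1}$. The tuple $V^0$ is zero.
- Each client $i\in S_r$ has a tuple $V^{r,i}$ that is determined by $S_0,\dots,S_r$ and is closed for $i$.
- The inclusions $V^r\subseteq V^{r,i}\subseteq V^{r+1}$ hold blockwise.

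A run *finishes* the schedule if the last subspace of the server's final tuple is nonzero.

**Lemma D.4.** Suppose that the scaled problem lies in $\mathcal F$ for all $D$ and all $U_1,\dots,U_T$, and fix a schedule. If $D$ is large enough and the $U_j$ are independent and uniformly distributed, the run finishes the schedule with probability at least $0.7$.

*Proof.* Put all coins and all R-CSS outcomes into a seed independent of the $U_j$. Define an *ideal run* with the same seed. In round $r$, it answers client $i$ using the function obtained from (4) by projecting each $y^j$ onto $V_j^{r,i}$. These answers depend on $U_j$ only through its restriction to $V_j^{r,i}$.

Call a query *good* if its $y$ is near $V^{r,i}$. Call the output good if its $y$ is near the server's final tuple. Nearness is an open condition, so real and ideal values and gradients agree at good queries.

Fix $V\in\mathcal V$, a client $i$ and an integer $\alpha$. Let $X$ be the $\alpha$-th query of client $i$ in the ideal run, if this query exists and is made under $V^{r,i}=V$. Otherwise let $X=0$.

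The point $X$ is determined by the seed and the restrictions $U_j|_{V_j}$. To see this, simulate the run round by round. Once the earlier rounds have been simulated, $S_r$ and all tuples of round $r$ are known. If $V^{r,i}=V$, we can simulate client $i$ in this round. If $V^{r+1}\subseteq V$, we can simulate the whole round and continue. If $V^{r+1}\not\subseteq V$, no later round uses $V$, and we stop. The same argument applies to the output when the server's final tuple is $V$.

Condition on the seed and these restrictions. For a unit vector $u\perp V_j$, the vector $U_ju$ is uniform on the unit sphere of a subspace of dimension at least $D-n-1$. Apply Lemma B.2 to an orthonormal basis of each $V_j^\perp$, with $t=\zeta/\sqrt{n+1}$. The probability that the $y$ of $X$ is not near $V$ is at most

$$
2T(n+1)\exp\Big(-\frac{(D-n-1)\zeta^2}{32(n+1)R^2}\Big).
$$

Let $\bar K=\lceil100K\rceil$, and take a union bound over the $|\mathcal V|(n\bar K+1)$ choices. For large $D$, with probability at least $0.99$, the first $\bar K$ ideal queries of every client and the ideal output are all good.

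By Markov's inequality, with probability at least $0.99$ no client makes more than $\bar K$ queries in the real run. When both events hold, the two runs coincide, by induction over the queries. Finally, $\|\nabla f(\hat x)\|<2\epsilon$ with probability at least $3/4$.

So with probability at least $0.7$ the output is good and, by Lemma D.3, has $y_0^T\ge1>\zeta$. The last subspace is then nonzero. $\blacksquare$

### D.5 The Chain with Shared Directions

**Lemma D.5.** For every $z\ge1$ and integer $p\ge1$, there is a chain of length $2p$ with all $\omega_j=1$ and $\Lambda\lesssim\sqrt{nz}$. It has a schedule that can be finished only by completing $p$ consecutive $z$-phases.

*Proof.* Let $\mu=16R\sqrt{n(1+z)}$. For $i\in W$, set

$$
a_i=e_0+\mu\Big(e_i-\frac1w\sum_{l\in W}e_l\Big),\qquad G_{ij}(y,y')=\psi(y_0)\big(8R+\langle a_i,y'\rangle\big).
$$

For delegates, set $a_i=0$ and $G_{ij}=0$. Then $\bar G_j=\frac wn\psi(y_0)(8R+y_0')$. Conditions (a)–(d) follow directly, and $\Lambda\lesssim\mu\lesssim\sqrt{nz}$.

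Call $I\subseteq W$ *small* if $|W\setminus I|\ge w/(1+z)$. Singletons are small because $w\ge2$ and $z\ge1$. Let $I$ be small, and let $v\in V(I):=\operatorname{span}\{a_i:i\in I\}$. For each $l\in W\setminus I$ we have $v_l=-\mu v_0/w$. Hence

$$
\|v\|^2\ge\frac{\mu^2v_0^2}{w(1+z)}\ge(16R)^2v_0^2 .
$$

In particular, $|v_0|\le1/4$ if $v\in\mathcal B$. With $\zeta=1/4$, we obtain

$$
y\in\mathcal B,\ \ \operatorname{dist}(y,V(I))<\zeta\quad\Longrightarrow\quad\psi(y_0)=0. \tag{5}
$$

Split the run into consecutive $z$-phases. During phase $t\le p$, blocks before $2t-1$ have the full space, and blocks after $2t$ have the zero space. Blocks $2t-1$ and $2t$ are assigned as follows.

- *In a round that does not end the phase*, let $I$ be the members of $W$ contacted in the phase, including this round. This set is small. Every selected client, and afterwards the server, gets $V(I)$ and $\{0\}$.
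- *In the round that ends the phase*, client $i$ gets $\mathbb R^{n+1}$ and $\operatorname{span}\{a_i\}$. Afterwards the server gets the full space in both blocks.

After phase $p$, all subspaces are full.

In each tuple of client $i$, the first subspace that is not full contains $a_i$. So the link into that block is unchanged by projection. All later links vanish, before and after projection, by (5). Thus the tuple is closed for $i$. The server's last subspace stays zero until phase $p$ ends. $\blacksquare$

### D.6 The Chain with Private Dead Ends

**Lemma D.6.** Let $b\in\{1,k\}$, and let $H,p\ge1$ be integers. There is a chain with

$$
\sum_j\omega_j\le4p,\qquad\min_j\omega_j\ge\frac1H,\qquad\Lambda\lesssim2^{-H}+\sqrt{\frac bn}.
$$

It has a schedule that can be finished only after $p$ rounds that each contact a client outside $[b]$.

*Proof.* **Step 1: selectors.** For $l\in[n]$, let $y_{-l}$ be $y$ with coordinates $0$ and $l$ removed. For $\eta\in(0,1]$, define

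$$
\chi_l^\eta(y)=\psi\Big(\frac{8y_l}\eta\Big)\Big(1-\psi\Big(\frac{16\|y_{-l}\|}\eta\Big)\Big),\qquad\chi_0^\eta=1-\sum_{l=1}^n\chi_l^\eta .
$$

For $l\ge1$, positivity of $\chi_l^\eta$ means $y_l>\eta/16>\|y_{-l}\|$. So at any point at most one of $\chi_1^\eta,\dots,\chi_n^\eta$ is positive, and the others vanish with all their derivatives. Together with $\chi_0^\eta$, they form a partition of unity that does not depend on $y_0$. Their derivatives of order $r\le2$ are $O(\eta^{-r})$, and $|\langle y,\nabla\chi_l^\eta\rangle|\le B$.

Let $\vartheta(\alpha)=\alpha\big(1-\psi(|\alpha|/(10R))\big)$. This function is smooth, has compact support, and is the identity on $[-5R,5R]$. It satisfies $|\vartheta(\alpha)|\le|\alpha|$ and $|\vartheta'|\le1+B$. For $\alpha\ge0$, we have $\vartheta(\alpha)\ge0$ and $\alpha\vartheta'(\alpha)\le\vartheta(\alpha)$. Put

$$
u_0^\eta(y)=y_0,\qquad u_l^\eta(y)=y_0+\eta^2\vartheta(y_l/\eta)\quad(l\ge1).
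$$

**Step 2: amplifiers.** For $\eta\le1/2$, define

$$
A^\eta(y,y')=\sum_{l=0}^n\chi_l^\eta(y)A_l(y,y'),\qquad A_l=\psi\big(u_l^\eta(y)\big)\big(8R+u_l^{2\eta}(y')\big).
$$

We check (a)–(c) for this link, which will be common to all clients.

(a) Each $A_l$ lies in $[0,16R]$. Write $A^\eta=A_0+\sum_{l\ge1}\chi_l^\eta(A_l-A_0)$. For $r=0,1,2$, the derivatives of order $r$ of $u_l^\eta-y_0$ and of $u_l^{2\eta}-y_0'$ are $O(\eta^{2-r})$. The same then holds for $A_l-A_0$. At most one term of the sum contributes at any point, so the product rule gives $[A^\eta]\lesssim1$.

(b) The link is nondecreasing in $y_0$. If $\chi_l^\eta>0$, then $u_l^\eta\ge y_0$. Thus $y_0\ge1$ implies $\partial_{y_0'}A^\eta=1$.

(c) If $\chi_l^\eta>0$, then $\langle y,\nabla u_l^\eta\rangle\le u_l^\eta$, and so $\langle y,\nabla_yA_l\rangle\le16BR$. At most two selectors have nonzero gradient, and they contribute at most $32BR$. In the second variable, $\langle y',\nabla_{y'}A^\eta\rangle\le4R(2+B)$.

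**Step 3: walls.** Put $\eta_t=2^{t-H}$ for $t=0,\dots,H$. The wall link is $G_i=0$ for $i\le b$, and

$$
G_i(y,y')=\psi(y_0)\big(1-\chi_i^1(y)\big)\big(8R+y_0'+\eta_0y_i'\big)\qquad(i>b).
$$

Conditions (a) and (c) hold for each $G_i$, by the selector bounds. Each $G_i$ is nondecreasing in $y_0$. If $y_0\ge1$, the average satisfies $\partial_{y_0'}\bar G\ge(n-b-1)/n\ge1/4$. This gives (b).

Let $G_*=\psi(y_0)(8R+y_0')$. At any point, $[G_i-G_*]\lesssim\eta_0$ for all but at most $b+1$ clients, and $[G_i-G_*]\lesssim1$ for the rest. Since $[G_i-\bar G]\le[G_i-G_*]+\frac1n\sum_l[G_l-G_*]$, the spread of a wall is $O(\eta_0+\sqrt{b/n})$.

**Step 4: the chain.** There are $p$ stages, each with blocks at levels $0,\dots,H$.

- The link into level $0$ is a wall, with scale $1$.
- The link into level $t\ge1$ is $A^{\eta_{t-1}}$, with scale $\max\{\eta_t,1/H\}$.

Level $H$ has scale $1$. Each scale is at most twice the preceding one, and the scales of a stage sum to at most $1+2+1$. Only walls depend on the client. This gives (d) and the three stated bounds.

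**Step 5: what a client sees.** Let $\zeta=\eta_0/32$. Fix $i\in[n]$ and $\eta\in[\eta_0,1]$, and put $a=e_0+\eta e_i$. We claim that every $y\in\mathcal B$ within distance $\zeta$ of $\operatorname{span}\{a\}$ satisfies, for all $0\le l\le n$,

$$
u_i^\eta(y)=\langle a,y\rangle,\qquad\chi_l^\eta(y)\,\psi\big(u_l^\eta(y)\big)=\mathbf 1_{\{l=i\}}\psi(\langle a,y\rangle),\qquad\psi(y_0)\big(1-\chi_i^\eta(y)\big)=0. \tag{6}
$$

Write $y=\alpha a+v$ with $v\perp a$, $\|v\|<\zeta$ and $|\alpha|\le4R$. Then $|y_i|\le5R\eta$, which gives the first identity. The other two hold in each of the following cases.

- If $\alpha\ge1/5$, then $y_i\ge\eta/8$ and $\|y_{-i}\|\le\eta/32$. So $\chi_i^\eta=1$ and all other selectors vanish.
- If $\alpha<1/5$, then $u_i^\eta=\alpha\|a\|^2<2/5$, and $u_l^\eta\le1/5+2/32$ for $l\ne i$. So $\psi(u_l^\eta)=0$ for every $l$, including $l=0$.

**Step 6: the schedule.** The server has the full space in all blocks of completed stages, and the zero space elsewhere. A selected client $i\le b$ gets the server's tuple. A selected client $i>b$ gets, in addition, the line through $a_t:=e_0+\eta_te_i$ at each level $t$ of the first incomplete stage. That stage is declared complete after any round that contacts a client outside $[b]$.

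Any link leaving a block with $\|y\|<\zeta$ vanishes, since $y_0$ and all $u_l^\eta$ are then below $1/2$. For $i\le b$ the walls vanish as well, so the server's tuple is closed for these clients.

For $i>b$, consider the first incomplete stage and a point near the client's tuple.

- The wall entering the stage depends on level $0$ only through $\langle a_0,y'\rangle$.
- By (6), the amplifier into level $t$ equals $\psi(\langle a_{t-1},y\rangle)\big(8R+\langle a_t,y'\rangle\big)$.
- By (6) with $\eta_H=1$, the wall leaving the stage is zero.

All these values are unchanged by projection, so the tuple is closed for $i$. The server's last subspace stays zero until all $p$ stages are complete. $\blacksquare$

### D.7 Proof of Theorem 6.1

Let $c>0$ be a sufficiently small universal constant. For a scale $\lambda$, take

$$
p=\Big\lfloor\frac{\lambda F^0}{2^{14}R\epsilon^2}\Big\rfloor .
$$

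Both chains have $\sum_j\omega_j\le4p$, so the scaled gap is at most $F^0$. In each application below we obtain $N\gtrsim p\,C$ for a price $C\le\Phi(n)$; this is trivial if $p=0$. Adding Lemma D.2 removes the rounding and gives $N\gtrsim C\lambda F^0/\epsilon^2$.

*Shared directions.* Take $z=\max\{1,s\}$ and $\lambda=c\theta\Delta_k\min\{1,s\}$. Then $\lambda\le c\min\{\Delta_1,L_1\}$ and $\lambda\sqrt{nz}\le c\delta$. By Lemmas D.3 and D.5, the scaled problem lies in $\mathcal F$. Lemmas D.4 and D.1 give

$$
N\gtrsim\theta\,\Delta_k\min\{1,s\}\,\Phi(\max\{1,s\})\frac{F^0}{\epsilon^2}. \tag{7}
$$

*Private dead ends.* For $b\in\{1,k\}$, take $H=\lceil\log_2(2+\Delta_1/\delta)\rceil$ and $\lambda=c\theta\Delta_b$. Then

$$
\lambda\le c\Delta_1,\qquad\lambda\big(2^{-H}+\sqrt{b/n}\big)\le2c\delta,\qquad\lambda H\lesssim cL_1 .
$$

By Lemmas D.3 and D.6, the scaled problem lies in $\mathcal F$. By Lemma D.4, with probability at least $0.7$ the run has $p$ rounds that contact a client outside $[b]$. Such a round costs at least $1$ when $b=1$, and at least $C_R$ when $b=k$. Hence

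$$
N\gtrsim\theta\,(\Delta_1+C_R\Delta_k)\frac{F^0}{\epsilon^2}. \tag{8}
$$

If $s\ge1$, inequality (7) supplies the term $\Delta_k\Phi(s)$ of (2). If $s<1$, then $\Phi(1)=C_R+C_R\nu\ln2$ implies $\Phi(s)\le C_R+2s\,\Phi(1)$, so (7) and (8) together supply it. Inequality (8) supplies the term $\Delta_1$, and Lemma D.2 supplies $\Phi(n)$. Therefore $N\gtrsim\theta N^\star$. $\blacksquare$
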